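\documentclass[10pt,twoside]{siamltex}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\id}{\operatorname{id}}
\newtheorem{remark}{Remark}

\title{A short proof of the curvature bound for data processing errors
on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Zimmermann describes how the Riemannian exponential passes an
error from a tangent space on to the manifold. It bounds the resulting
distance in terms of the radial error, the angular error and a sectional
curvature at the base point. We give a short proof that starts from the
definitions of geodesics and curvature. It uses no Jacobi fields, Riemannian
logarithm, Gauss lemma or comparison theorem. The curvature term is obtained
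from a classical identity, which is derived by differentiating the geodesic
equation with respect to the angle.

The argument applies to smooth finite-dimensional manifolds and to data in a
closed tangent ball on which the exponential is defined. It also improves the
estimate: the remainder that is quadratic in the angle disappears, and the
remainder in the radius is uniform over the ball.
\end{abstract}

\section{Introduction}
Let $\mcM$ be a Riemannian manifold with a base point $q$. Many algorithms
for manifold-valued data do their work in the vector space $T_q\mcM$ and apply
$\Exp_q$ at the end. If such an algorithm returns $\tilde\Delta\in T_q\mcM$ in
place of the exact vector $\Delta$, one faces the following problem:
\begin{quote}
Bound the distance between $p=\Exp_q(\Delta)$ and
$\tilde p=\Exp_q(\tilde\Delta)$ by quantities that are available at $q$.
\end{quote}
Let $\delta,\tilde\delta$ be the norms of $\Delta,\tilde\Delta$, let $s_0$ be
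the angle between the two vectors, and let $K_q(\sigma)$ be the sectional
curvature of the plane $\sigma$ that they span. For $\delta,\tilde\delta<1$
and data within the injectivity radius at $q$, Zimmermann
\cite[Theorem 3.1]{Zimmermann} proved
\begin{equation}
\label{eq:original}
 \dist(p,\tilde p)\leq|\delta-\tilde\delta|
 +s_0\delta\Bigl(1-\frac{K_q(\sigma)}{6}\delta^2+o(\delta^2)\Bigr)
 +\mathcal O(s_0^2).
\end{equation}
This estimate is the subject of the present paper.

\subsection{Original contributions}
(1) We give a self-contained proof of \eqref{eq:original}. It consists of
measuring the length of one path and computing two derivatives of one scalar
function. No expansion of the metric, of the distance or of a Jacobi field is
quoted.

(2) For data in a closed ball of $T_q\mcM$ on which $\Exp_q$ is defined, the
same proof gives more than \eqref{eq:original}:
\begin{enumerate}[(i)]
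 \item The term $\mathcal O(s_0^2)$ is absent, for all angles
 $s_0\in[0,\pi]$.
 \item The term $o(\delta^2)$ becomes $C\delta^3$, where $C$ depends only on
 $\mcM$, $q$ and the radius of the ball.
 \item The radius may exceed both $1$ and the injectivity radius.
\end{enumerate}

\subsection{Related work}
The proof in \cite{Zimmermann} splits the error into a circular and a radial
part, and we keep this splitting. There, the circular part is treated by a
Taylor expansion of $\Log_p\circ\Exp_q$. The leading coefficient is recognized
as a Jacobi field, and the expansion of its norm is taken from
\cite[Chapter 5, \S 2]{DoCarmo}. The estimate is used in the form
\eqref{eq:original} in the recent work \cite[Theorem 6]{LiNiuZhou}.

Comparison geometry leads to bounds of a different kind. Jacobsson, Vandebril,
Van der Veken and Vannieuwenhoven \cite[Theorem 3]{Jacobsson} apply
Toponogov's theorem, and Sharon and Wendland \cite[\S 3.4]{SharonWendland}
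apply Rauch's theorem. These results have explicit constants. They involve
curvature bounds over a whole region, whereas \eqref{eq:original} features the
curvature of a single plane.

The earlier work closest to our calculation concerns Taylor expansions in
normal coordinates. Polarizing the geodesic equation at the center of the
chart is a classical technique. Its index-free form, including the identity
\eqref{eq:key} below, is found in the work of Gray \cite{Gray},
\cite[Chapter 9]{GrayTubes}. For the version with Christoffel symbols, see,
e.g., \cite[\S 4]{Clemente}. We claim no novelty for this identity, and we
derive it in full. Our contribution is the direct passage from it to the error
bound, together with the improvements (i)--(iii).

\subsection{Organization}
Section \ref{sec:Hermite} recalls the interpolation method that motivates the
error analysis. Section \ref{sec:error}, which is independent of it, contains
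the main theorem, its proof and a comparison with other proofs. Section
\ref{sec:conclusions} concludes the paper.

\subsection{Notational specifics}
\label{sec:notation}
All manifolds are smooth and of finite dimension at least two. The Riemannian
distance is the infimum of the lengths of piecewise smooth connecting curves.
The Levi-Civita connection is $\nabla$, and
\[
 R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z,
 \qquad
 K_q(\sigma)=\langle R(v,w)w,v\rangle,
\]
where $w,v$ is any orthonormal basis of the plane $\sigma\subset T_q\mcM$.

The map $\Exp_q$ is smooth on its domain $D_q\subset T_q\mcM$, which is open
and star-shaped. The curve $t\mapsto\Exp_q(tw)$ is the geodesic with initial
velocity $w$ and has constant speed $\|w\|$. Since $d(\Exp_q)_0=\id$, the map
$\Exp_q$ provides a chart near $q$. In this chart, each $v\in T_q\mcM$ extends
to a {\em constant field} $V$,
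\[
 V(\Exp_q(x))=d(\Exp_q)_x(v),\qquad V(q)=v,
\]
which depends linearly on $v$. Constant fields are linear combinations of
coordinate fields with constant coefficients, so they commute. As $\nabla$ is
torsion-free, any two constant fields $V,W$ satisfy, near $q$,
\begin{equation}
\label{eq:commute}
 \nabla_VW=\nabla_WV,\qquad
 R(V,W)W=\nabla_V\nabla_WW-\nabla_W\nabla_WV.
\end{equation}

\section{Hermite interpolation on Riemannian manifolds}
\label{sec:Hermite}
For context, we record the other theorem of \cite{Zimmermann}, which is an
application of the chain rule. Fix $t_0<t_1$. Let $a_0,b_0,b_1$ be the cubic
polynomials $f$ for which $(f(t_0),\dot f(t_0),f(t_1),\dot f(t_1))$ equals
$(1,0,0,0)$, $(0,1,0,0)$ and $(0,0,0,1)$, respectively.

\begin{theorem}[{\cite[Theorem 2.1]{Zimmermann}}]
Let $p=\Exp_q(\Delta_p)$, $v_p\in T_p\mcM$ and $v_q\in T_q\mcM$. Suppose that
$d(\Exp_q)_{\Delta_p}$ is invertible, i.e., that $p$ and $q$ are not conjugate
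along $t\mapsto\Exp_q(t\Delta_p)$. Let $\Log_q$ be the local inverse of
$\Exp_q$ with $\Log_q(p)=\Delta_p$, and put
\[
 \gamma(t)=a_0(t)\Delta_p+b_0(t)\,d(\Log_q)_p(v_p)+b_1(t)v_q,
 \qquad t\in[t_0,t_1].
\]
If $c=\Exp_q\circ\gamma$ is defined, as is always the case for complete
$\mcM$, then $c(t_0)=p$, $\dot c(t_0)=v_p$, $c(t_1)=q$ and $\dot c(t_1)=v_q$.
\end{theorem}

\begin{proof}
The pair $(\gamma,\dot\gamma)$ equals $(\Delta_p,d(\Log_q)_p(v_p))$ at $t_0$
and $(0,v_q)$ at $t_1$. Apply $\Exp_q$ and use
$d(\Exp_q)_{\Delta_p}\circ d(\Log_q)_p=\id$ and $d(\Exp_q)_0=\id$.
\end{proof}

The error of this scheme arises in $T_q\mcM$ and reaches the manifold through
$\Exp_q$.

\section{Error propagation}
\label{sec:error}
In what follows, the angle between two vectors is taken to be $0$ if one of
them vanishes.

\subsection{The error bound}
\begin{theorem}
\label{thm:main}
Let $\mcM$ be a Riemannian manifold, let $q\in\mcM$, and let $r>0$ be such
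that $D_q$ contains the closed ball of radius $r$ around the origin. Then
there is a constant $C\geq0$, depending only on $\mcM$, $q$ and $r$, with the
following property.

Let $\Delta,\tilde\Delta\in D_q$ have norms $\delta\leq r$ and $\tilde\delta$,
let $s_0\in[0,\pi]$ be the angle between them, and let $\sigma$ be a
$2$-plane that contains both. Then $p=\Exp_q(\Delta)$ and
$\tilde p=\Exp_q(\tilde\Delta)$ satisfy
\begin{equation}
\label{eq:main}
 \dist(p,\tilde p)\leq|\delta-\tilde\delta|
 +s_0\delta\Bigl(1-\frac{K_q(\sigma)}{6}\delta^2+C\delta^3\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Choose an orthonormal basis $e_1,e_2$ of $\sigma$ such that
$w(s)=\cos(s)e_1+\sin(s)e_2$ satisfies $\Delta=\delta w(0)$ and
$\tilde\Delta=\tilde\delta w(s_0)$. Put $v(s)=\dot w(s)$. For every $s$, the
pair $w(s),v(s)$ is an orthonormal basis of $\sigma$. Define
\[
 \varphi_s(t)=\bigl\|d(\Exp_q)_{tw(s)}(v(s))\bigr\|^2,\qquad 0\leq t\leq r.
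\]

{\em Step 1: A path from $p$ to $\tilde p$.}
Follow the arc $s\mapsto\Exp_q(\delta w(s))$ from $s=0$ to $s=s_0$, and then
the unit-speed geodesic $t\mapsto\Exp_q(tw(s_0))$ from $t=\delta$ to
$t=\tilde\delta$. The arc has speed
$\delta\sqrt{\varphi_s(\delta)}\leq\delta(1+\varphi_s(\delta))/2$. Hence
\begin{equation}
\label{eq:length}
 \dist(p,\tilde p)\leq|\delta-\tilde\delta|
 +\delta\int_0^{s_0}\frac{1+\varphi_s(\delta)}{2}\,ds.
\end{equation}

{\em Step 2: Differentiating the geodesic equation in $s$.}
Let $W,V$ be the constant fields of $w(s),v(s)$, so that $\frac{d}{ds}W=V$.
Near $q$, the geodesic $t\mapsto\Exp_q(tw(s))$ is an integral curve of $W$.
Thus $\nabla_WW$ vanishes along it, and so does the derivative
$\nabla_W\nabla_WW$. In particular, for all $s$,
\[
 \nabla_WW=0,\qquad \nabla_W\nabla_WW=0\qquad\text{at }q.
\]
The left-hand sides are $\R$-linear in each occurrence of $W$. Differentiating
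in $s$ by the product rule and using $\nabla_VW=\nabla_WV$ gives
\[
 2\nabla_WV=0,\qquad \nabla_V\nabla_WW+2\nabla_W\nabla_WV=0\qquad\text{at }q.
\]
By \eqref{eq:commute}, this says
\begin{equation}
\label{eq:key}
 \nabla_WV=0,\qquad \nabla_W\nabla_WV=-\tfrac13R(V,W)W\qquad\text{at }q.
\end{equation}

{\em Step 3: Taylor's formula.}
For small $t$, the function $\varphi_s$ is $\langle V,V\rangle$ along that
integral curve of $W$. So $\varphi_s(0)=1$, and \eqref{eq:key} yields, with
all fields evaluated at $q$,
\begin{align*}
 \varphi_s'(0)&=2\langle\nabla_WV,V\rangle=0,\\
 \varphi_s''(0)&=2\|\nabla_WV\|^2+2\langle\nabla_W\nabla_WV,V\rangle
 =-\tfrac23K_q(\sigma).
\end{align*}
By smoothness and compactness,
\begin{equation}
\label{eq:C}
 C=C(r):=\frac1{12}\max_{0\leq t\leq r,\ \|w\|=\|v\|=1}
 \Bigl|\frac{d^3}{dt^3}\bigl\|d(\Exp_q)_{tw}(v)\bigr\|^2\Bigr|
\end{equation}
is finite. Taylor's formula gives
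$\varphi_s(\delta)\leq1-\frac13K_q(\sigma)\delta^2+2C\delta^3$ for every $s$.
Inserting this into \eqref{eq:length} proves \eqref{eq:main}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
 \item Theorem \ref{thm:main} contains \eqref{eq:original}. Indeed, if the
 data lie within the injectivity radius and $\delta>0$, the theorem applies
 with $r=\delta$. Since $C(r)$ is nondecreasing in $r$, the remainder
 $C(\delta)\delta^3$ is $o(\delta^2)$ as $\delta\to0$. The term
 $\mathcal O(s_0^2)$ can be taken to be zero.

 \item The removal of $\mathcal O(s_0^2)$ makes the effect of curvature
 visible at a fixed angle. If $\delta>0$ and $6C\delta<K_q(\sigma)$, then
 $\dist(p,\tilde p)<|\delta-\tilde\delta|+s_0\delta$ for every
 $s_0\in(0,\pi]$.

 \item The coefficient $K_q(\sigma)/6$ cannot be replaced by a larger number.
 To see this, fix $e_1,e_2$ and $\tilde\delta=\delta\in(0,r]$. A smooth curve
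 $c$ satisfies $\dist(c(0),c(s))/s\to\|\dot c(0)\|$ as $s\downarrow0$.
 Applied to the arc of Step 1, this gives
 \[
  \lim_{s_0\downarrow0}\frac{\dist(p,\tilde p)}{s_0\delta}
  =\sqrt{\varphi_0(\delta)}
  =1-\frac{K_q(\sigma)}{6}\delta^2+\mathcal O(\delta^3).
 \]
 On the unit sphere, for example, the limit is $\sin(\delta)/\delta$.
\end{enumerate}
\end{remark}

\subsection{Required tools and comparison to other proofs}
The geometric input of the proof is limited to the definitions and basic facts
listed in Section \ref{sec:notation} and the compatibility of $\nabla$ with
the metric. The other routes to \eqref{eq:original} that we know of need more.
\begin{itemize}
 \item The proof in \cite{Zimmermann} uses a second normal chart at $p$, the
 formula $\dist(p,\cdot)=\|\Log_p(\cdot)\|$ and an expansion of the transition
 map. This expansion is the source of the term $\mathcal O(s_0^2)$. Step 1
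 replaces all three by the length of a path. The curvature term is quoted from
 \cite[Chapter 5, Prop.~2.7, Cor.~2.9, Cor.~2.10]{DoCarmo}. Behind these
 statements are the Jacobi equation, the description of $d\Exp_q$ by Jacobi
 fields $J$, and four derivatives of $\|J\|^2$, the last of which requires
 differentiating the curvature term. Steps 2 and 3 need two derivatives of
 $\varphi_s$, and $R$ is only evaluated at $q$.

 \item One could quote the second-order expansion of the metric in normal
 coordinates, but that expansion contains the difficulty. It is usually
 obtained from the same four derivatives \cite[Problem 10-1]{Lee}, or from
 Christoffel symbols and the symmetries of the curvature tensor
 \cite[\S 4]{Clemente}. The proof above computes only the one component that
 enters the error, and the definition of $R$ suffices for that.
\end{itemize}

\section{Conclusions and final remarks}
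\label{sec:conclusions}
The bound \eqref{eq:original} follows from a single family of geodesics,
indexed by the angle $s$. Differentiating the geodesic equation in $s$
produces the curvature term, and integrating in $s$ produces the distance
estimate. Since the plane $\sigma$ stays the same throughout the integration,
no remainder in the angle occurs.

Like \eqref{eq:original}, Theorem \ref{thm:main} is informative mainly for
small $\delta$, and we have not expressed the constant \eqref{eq:C} in terms
of curvature. When explicit constants at large radii are required and
curvature bounds are known, the comparison estimates of
\cite{Jacobsson,SharonWendland} are the appropriate tool.

\end{document}
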